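# The price of finiteness in optimization with robust stochastic dominance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** A robust second order dominance constraint involves infinitely many utility functions and probability measures. We ask how much the set of measures must be enlarged if only $k$ utility functions, or only $k$ measures, are kept. Outcomes lie in $\mathcal L_p$, $1\le p<\infty$, and the set consists of all probability measures whose densities have dual norm at most $B>1$. The utility functions may depend on the benchmark and must imply the constraint. The measures must bound the optimal value of a given convex problem with a weakly compact decision set. In the worst case no enlargement suffices for $k=1$, while doubling $B$ suffices for $k=2$. For $p=1$ the optimal factor is exactly $k/(k-1)$ in both settings. For $p>1$ it is $1+\Theta(k^{-1/p})$ for utility functions and $1+\Theta(1/k)$ for measures. The upper bounds need no constraint qualification, and the lower bounds use finitely many scenarios.

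**Keywords** Robust stochastic dominance · Semi-infinite optimization · Lower bounds · Helly-type theorems · Maximal inequality

**Mathematics Subject Classification** 90C15 · 90C34 · 90C46 · 60E15 · 52A35

## 1 Introduction

Robust stochastic dominance compares random outcomes when neither the utility function nor the probability measure is known. Following Dentcheva and Ruszczyński [4], we write $X\succeq^{\mathcal Q}_{(2)}Y$ if

$$\mathbb E_P[u(X)]\ge \mathbb E_P[u(Y)]\qquad\forall\,u\in\mathcal U,\ \forall\,P\in\mathcal Q. \tag{1}$$

Here $X,Y\in\mathcal L_p(\Omega,\mathcal F,P_0)$ with $1\le p<\infty$, and $\mathcal U$ is the cone of concave nondecreasing Lipschitz functions on $\mathbb R$. In [4], $\mathcal Q$ is a closed convex subset of one of the balls

$$\mathcal Q_B=\{P\ll P_0 \text{ a probability measure}:\ \|dP/dP_0\|_q\le B\},\qquad 1/p+1/q=1 .$$

For $p=1$ these are the risk envelopes of Average Value at Risk, and for $p=2$ they are the $\chi^2$-balls.

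Without ambiguity, the multiplier of a dominance constraint is one utility function [3]. The multiplier in [4, Thm. 1] contains a separate measure for every shortfall threshold. It is obtained on a compact interval of thresholds, under a Slater-type condition.

Approximation schemes were later developed for moment sets [6] and for Wasserstein balls [11,12]. The error bound for the discretized relaxation in [11] is linear in the mesh and requires a Slater condition. Conservative approximations appear in [11,12]. Exact finite reductions are known for benchmarks with finitely many values [3] and, for a single measure, with test points that depend on both random variables [9].

We study how far the infinite families in [4] can be reduced if $\mathcal Q_B$ may be replaced by a larger ball $\mathcal Q_R$. Let $R_k^{\rm u}$ be the radius needed, in the worst case, for $k$ utility functions chosen for the benchmark $Y$ to imply (1) over $\mathcal Q_B$. Let $R_k^{\rm m}$ be the radius needed for $k$ measures to produce an optimal cost at least as large as the robust one, in convex problems with weakly compact decision sets. Precise definitions are in Sects. 2 and 3. For $B>1$ we prove that $R_1^{\rm m}=R_1^{\rm u}=\infty$ and

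$$B\Big(\frac{k}{k-1}\Big)^{1/p}\le R_k^{\rm m}\le R_k^{\rm u}\le B\big(1+(k-1)^{-1/p}\big),\qquad k\ge2. \tag{2}$$

For $p=1$ all four terms are equal. For $p>1$ the two ends of (2) approach $B$ at different rates, and both rates are attained:

$$R_k^{\rm m}-B=\Theta(k^{-1}),\qquad R_k^{\rm u}-B=\Theta(k^{-1/p}), \tag{3}$$

with constants depending only on $p$ and $B$. None of the bounds involves the number of scenarios or the dimension of the decision space. We are not aware of earlier bounds on either radius.

Throughout, $B>1$ is fixed, $\beta=B^{-p}$, and $R\ge B$. Expectations without a subscript and all norms refer to $P_0$. We put $\sigma_R(V)=\sup_{P\in\mathcal Q_R}\mathbb E_P[V]$. Hölder's inequality and a direct calculation give

$$\sigma_R(V)\le R\|V\|_p,\qquad\qquad P_0(\,\cdot\,|A)\in\mathcal Q_R\ \text{ if }\ P_0(A)\ge R^{-p}. \tag{4}$$

## 2 Finite reduction of robust dominance

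For $\eta\in(-\infty,\infty]$ let

$$\Psi_\eta=\Psi_\eta(X)=\min(\eta,Y)-\min(\eta,X),$$

and let $\Psi_{-\infty}=0$. For real $\eta$ this is the shortfall difference $(\eta-X)_+-(\eta-Y)_+$, which is 1-Lipschitz in $\eta$. Its positive and negative parts are the *loss* and the *gain*

$$\ell_\eta=(\min(\eta,Y)-X)_+,\qquad g_\eta=(\min(\eta,X)-Y)_+ .$$

Both are nondecreasing and 1-Lipschitz in $\eta$.

The right derivative of $u\in\mathcal U$ has the form $u'_+(t)=\nu((t,\infty])$ for a finite nonnegative measure $\nu$ on $(-\infty,\infty]$. Hence

$$u(Y)-u(X)=\int\Psi_\eta\,\nu(d\eta). \tag{5}$$

In particular, (1) holds if and only if $\mathbb E_P[\Psi_\eta]\le0$ for all $\eta\in\mathbb R$ and $P\in\mathcal Q$.

**Definition 1** The radius $R_k^{\rm u}$ is the infimum of all $R\ge B$ with the following property. For every probability space and every $Y\in\mathcal L_p$ there exist $u_1,\dots,u_k\in\mathcal U$ such that, for all $X\in\mathcal L_p$, the inequalities

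$$\sigma_R\big(u_j(Y)-u_j(X)\big)\le0,\qquad j=1,\dots,k, \tag{6}$$

imply $X\succeq_{(2)}^{\mathcal Q_B}Y$. The infimum of the empty set is $\infty$.

Our first lemma moves a violation of dominance to a prescribed higher threshold by deleting part of the measure.

**Lemma 1** *Let $X,Y$ be integrable with respect to a probability measure $P$. Suppose that $-\infty\le s<\xi<t\le\infty$ and $\mathbb E_P[\Psi_s]\le0<\mathbb E_P[\Psi_\xi]$. Then there is a measurable $\chi:\Omega\to[0,1]$ such that*

$$\mathbb E_P[\chi]\ge1-P(s<Y<t),\qquad \mathbb E_P[\chi\Psi_t]>0 .$$

*Proof* The function

$$\phi(\eta)=\mathbb E_P[\Psi_\eta]=\int_{-\infty}^\eta\big[P(X\le x<Y)-P(Y\le x<X)\big]\,dx$$

is continuous on $[-\infty,\infty]$. Let $s'$ be the largest point of $[s,\xi)$ with $\phi(s')\le0$. The integrand is positive at some $\eta\in(s',\xi)$, and $\phi(\eta)>0$. Consider the disjoint events

$$\begin{aligned}
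\Gamma&=\{Y\le\eta<X\},&\quad \Lambda&=\{X\le\eta,\ Y\ge t\},\\
S^+&=\{\eta<Y<t,\ X>Y\},& S^-&=\{\eta<Y<t,\ X\le\eta\}.
\end{aligned}$$

By the choice of $\eta$, we have $P(\Gamma)\le P(\Lambda)+P(S^-)$. Choose $\theta\in[0,1]$ with $\theta P(\Gamma)=\min\{P(\Gamma),P(\Lambda)\}$. Set $\chi=0$ on $S^+$, $\chi=\theta$ on $\Gamma$, and $\chi=1$ elsewhere. Then

$$1-\mathbb E_P[\chi]=P(S^+)+\big(P(\Gamma)-P(\Lambda)\big)_+\le P(S^+)+P(S^-)\le P(s<Y<t).$$

Since $\Psi_\eta\le0$ on $\Gamma\cup S^+$, we have $\mathbb E_P[\chi\Psi_\eta]\ge\phi(\eta)>0$.

It remains to show that $\mathbb E_P[\chi(\Psi_t-\Psi_\eta)]\ge0$. The increment $\Psi_t-\Psi_\eta$ is nonnegative outside $\Gamma\cup S^+$. If $t=\infty$, then $\Lambda=\emptyset$ and $\chi$ vanishes almost surely on $\Gamma\cup S^+$. If $t<\infty$, the increment equals $t-\eta$ on $\Lambda$ and is at least $-(t-\eta)$ on $\Gamma$. The expectation is then at least $(t-\eta)\big(P(\Lambda)-\theta P(\Gamma)\big)\ge0$. □

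**Corollary 1** *Suppose that $\sigma_R(\Psi_s)\le0$ and $\sigma_R(\Psi_t)\le0$. If $P\in\mathcal Q_B$ and $\mathbb E_P[\Psi_\xi]>0$ for some $\xi\in(s,t)$, then $P(s<Y<t)>1-B/R$.*

*Proof* Otherwise Lemma 1 gives $\mathbb E_P[\chi]\ge B/R$. The measure $\chi P/\mathbb E_P[\chi]$ then belongs to $\mathcal Q_R$ and gives $\Psi_t$ a positive expectation. □

**Theorem 1** *Let $k\ge2$ and $R=B\big(1+(k-1)^{-1/p}\big)$. For $j<k$, let $\eta_j$ be the lower $P_0$-quantile of $Y$ at level $1-R^{-p}\frac{k-j}{k-1}$, and let $\eta_k=\infty$. If*

$$\sigma_R(\Psi_{\eta_j})\le0,\qquad j=1,\dots,k,$$

*then $X\succeq_{(2)}^{\mathcal Q_B}Y$. In particular, $R_k^{\rm u}\le R$.*

*Proof* The event $A=\{\Psi_{\eta_1}\ge0\}$ contains $\{Y\ge\eta_1\}$, so $P_0(A)\ge R^{-p}$. By (4), the first inequality applies to $P_0(\cdot|A)$, which gives $\ell_{\eta_1}=0$ almost surely. Hence $\Psi_\eta\le0$ almost surely for all $\eta\le\eta_1$.

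For $j\ge2$ we have $P_0(\eta_{j-1}<Y<\eta_j)\le R^{-p}/(k-1)$. By (4), every $P\in\mathcal Q_B$ satisfies

$$P(\eta_{j-1}<Y<\eta_j)\le \frac BR\,(k-1)^{-1/p}=1-\frac BR .$$

Corollary 1 excludes a violation in $(\eta_{j-1},\eta_j)$. The last assertion follows with $u_j=\min(\eta_j,\cdot)$. □

Lemma 1 also applies to ambiguity sets other than balls. A probability measure $P'$ is a *$\tau$-trimming* of $P$ if $(1-\tau)P'\le P$. Trimmings were used in [2] to relax first order dominance. Here they serve to strengthen a constraint.

**Corollary 2** *Let $\mathcal Q\subset\mathcal Q_B$ and $\tau=Bk^{-1/p}<1$. Let $\eta_j$ be the lower $P_0$-quantile of $Y$ at level $j/k$ for $j<k$, and let $\eta_k=\infty$. If $\mathbb E_{P'}[\Psi_{\eta_j}]\le0$ for all $j$ and all $\tau$-trimmings $P'$ of elements of $\mathcal Q$, then $X\succeq^{\mathcal Q}_{(2)}Y$.*

*Proof* Put $\eta_0=-\infty$. By (4), $P(\eta_{j-1}<Y<\eta_j)\le\tau$ for every $P\in\mathcal Q$. By Lemma 1, a violation in $(\eta_{j-1},\eta_j)$ would give a $\tau$-trimming $\chi P/\mathbb E_P[\chi]$ that violates the inequality at $\eta_j$. □

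## 3 The risk optimization problem with finitely many measures

Consider the problem

$$\text{minimize } f(z)\quad\text{subject to}\quad G(z)\succeq_{(2)}^{\mathcal Q}Y,\quad z\in Z_0. \tag{7}$$

We assume that $Z_0$ is a nonempty convex weakly compact subset of a Banach space $\mathcal Z$, that $f:\mathcal Z\to\mathbb R$ is convex and continuous, and that $G:\mathcal Z\to\mathcal L_p$ is concave and continuous. Dominance is required at all thresholds. Let $v(\mathcal Q)$ be the optimal value, with $v(\mathcal Q)=\infty$ if (7) is infeasible. Define

$$v_k(R)=\sup_{P_1,\dots,P_k\in\mathcal Q_R}v(\{P_1,\dots,P_k\}),$$

$$d_k(R)=\sup_{P_j\in\mathcal Q_R,\ u_j\in\mathcal U}\ \inf_{z\in Z_0}\Big\{f(z)+\sum_{j=1}^k\mathbb E_{P_j}\big[u_j(Y)-u_j(G(z))\big]\Big\}.$$

The first quantity keeps $k$ measures and all utility functions. The second is the dual value for multipliers made of $k$ expected utilities. Weak duality gives

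$$d_k(R)\le v_k(R)\le v(\mathcal Q_R).$$

**Definition 2** The radius $R_k^{\rm m}$ is the infimum of all $R\ge B$ such that $v_k(R)\ge v(\mathcal Q_B)$ for every probability space and all data $Y,Z_0,f,G$ satisfying the assumptions above.

Our positive results hold for $d_k$ and our counterexamples for $v_k$. All bounds on $R_k^{\rm m}$ therefore apply to the dual formulation as well.

**Lemma 2** *Let $c\in\mathbb R$ and $u_1,\dots,u_k\in\mathcal U$. If $X=G(z)$ violates (6) for every $z\in Z_0$ with $f(z)\le c$, then $d_k(R)\ge c$.*

*Proof* The function $f-c$ and the functions $z\mapsto\mathbb E_P[u_j(Y)-u_j(G(z))]$, $P\in\mathcal Q_R$, are convex and continuous, hence weakly lower semicontinuous. At each point of $Z_0$ one of them is positive. By compactness, the maximum of some finite subfamily has a positive minimum on $Z_0$. By the minimax theorem [13], so does a convex combination of this subfamily.

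As $f$ is bounded below on $Z_0$, we may add a small positive multiple of $f-c$ and keep the sum nonnegative. Divide by the coefficient of $f-c$. Since $\mathcal Q_R$ is convex, the terms with the same $j$ merge into one term, with a measure $P_j\in\mathcal Q_R$ and a nonnegative multiple of $u_j$. □

Applying Lemma 2 to every $c<v(\mathcal Q_B)$, we obtain the following from Definition 1 and Theorem 1.

**Corollary 3** *We have $R_k^{\rm m}\le R_k^{\rm u}$ for all $k\ge1$. If $k\ge2$ and $R=B\big(1+(k-1)^{-1/p}\big)$, then $v(\mathcal Q_B)\le d_k(R)\le v(\mathcal Q_R)$.*

For $f=0$ and $k=2$ this is a Helly-type statement. If every two measures in $\mathcal Q_{2B}$ admit a common dominating decision, then all measures in $\mathcal Q_B$ do. In classical reductions of convex semi-infinite problems, the number of retained constraints grows with the dimension [10]. Dimension-free Helly theorems such as [1] give a point close to all the sets. Here the resulting decision is exactly feasible, and the price is the larger ball in the hypothesis.

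## 4 Optimal enlargement: finitely many measures

In the following example each decision has a rare loss, preceded by gains on a window of scenarios. A measure can reject the decision only by nearly deleting that window, and no measure in $\mathcal Q_R$ can delete many windows.

**Theorem 2** *Let $k\ge1$ and $R^p(1-1/k)<B^p$. There is a problem (7) with finite $\Omega$, linear $f$, affine $G$ and a polytope $Z_0$ such that*

$$v_k(R)=0<v(\mathcal Q_B)\le1 .$$

*Moreover, there is a compact interval $[a,b]$ such that the robust optimal value stays positive when only thresholds in $[a,b]$ are imposed, and the uniform robust dominance condition of [4] holds:*

$$\max_{a\le\eta\le b}\sigma_B\big(\Psi_\eta(G(\tilde z))\big)<0\quad\text{for some }\tilde z\in Z_0 .$$

*Proof* Let $n$ be large and $m=\lfloor(1-\beta)n\rfloor$, so that $1\le m\le n-3$. For $i=1,\dots,n$, take a scenario $\omega_i$ of probability $1/n-1/n^2$ and a scenario $\omega_i'$ of probability $1/n^2$, with $Y=3i$ on both. For $s\in I=\{m+2,\dots,n\}$ define

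$$W_s=\{\omega_{s-m},\dots,\omega_{s-1}\},\qquad D_s=\mathbb 1_{W_s}-\mathbb 1_{\{\omega'_s\}}.$$

A decision consists of $z_0\in[0,2]$ and a probability vector $(z_s)_{s\in I}$. Put

$$f(z)=z_0,\qquad G(z)=Y+z_0+\sum_{s\in I}z_sD_s,\qquad [a,b]=[3(m+2),\,3n].$$

*The robust problem.* Decisions with $z_0=1$ are feasible, because then $G(z)\ge Y$. If $z_0=2$, then $\Psi_\eta\le-\mathbb 1_{\{Y<a\}}$ for all $\eta\ge a$. Since $P_0(Y\ge a)=(n-m-1)/n<\beta$, inequality (4) gives the uniform robust dominance condition.

Now let $z_0=0$, and let $s$ be the smallest index with $z_s>0$. Outside $W_s$ we have $G(z)=Y$ on all scenarios with $i<s$. On all scenarios with $i\ge s$, except $\omega_s'$, both $G(z)$ and $Y$ are at least $3s$. Hence

$$\Psi_{3s}=z_s\mathbb 1_{\{\omega_s'\}}\quad\text{on }\Omega\setminus W_s .$$

As $P_0(\Omega\setminus W_s)\ge1-m/n\ge\beta$, the measure $P_0(\cdot\,|\,\Omega\setminus W_s)$ belongs to $\mathcal Q_B$. Under it the constraint fails at $3s\in[a,b]$. The feasible sets are compact, so the optimal value is positive both on $[a,b]$ and on the whole line.

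*The problem with $k$ measures.* For $u\in\mathcal U$ and $i<s$, we have $u(3i+1)-u(3i)\ge u(3s)-u(3s-1)\ge0$. Therefore $Y+D_s$ dominates $Y$ under every $P$ with $P(W_s)\ge P(\{\omega'_s\})$.

Suppose that $v(\{P_1,\dots,P_k\})>0$ for some $P_1,\dots,P_k\in\mathcal Q_R$. Then for every $s\in I$ some $P_j$ satisfies $P_j(W_s)<P_j(\{\omega'_s\})$. One of the measures, say $P$, does so for $r=\lceil(n-m-1)/k\rceil$ different indices $s$. The union $A$ of the corresponding windows has at least $m+r-1$ points. By (4),

$$P(A)\le P(\{\omega_1',\dots,\omega_n'\})\le Rn^{-1/p},\qquad P(\Omega\setminus A)\le R\Big(\frac{n-m-r+2}{n}\Big)^{1/p}.$$

As $n\to\infty$, the sum of the right hand sides tends to $R\big(\beta(1-1/k)\big)^{1/p}<1$. For large $n$ this contradicts $P(\Omega)=1$. □

In particular, the measures $P_\eta$ in [4, Thm. 1] cannot be required to take at most $k$ values, for any fixed $k$. By convexity, the conditions of that theorem would then show that every decision dominating under these $k$ measures has positive cost in the example.

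Theorems 1 and 2 and Corollary 3 prove (2), together with the following.

**Corollary 4** *For every $p$ we have $R_1^{\rm m}=R_1^{\rm u}=\infty$. For $p=1$ and $k\ge2$,*

$$R_k^{\rm m}=R_k^{\rm u}=\frac{k}{k-1}\,B .$$

We next show that Theorem 2 has the right order for $p>1$ as well. The main step is a maximal inequality: the measures that detect violations at different thresholds can be chosen below a common majorant. Their densities have the form familiar from higher moment risk measures [8]. Put

$$K=17^{p-1}B^p .$$

**Lemma 3** *Let $p>1$, and let $\xi_1,\dots,\xi_k\in\mathbb R$ satisfy $\sigma_B(\Psi_{\xi_j})>0$. Then there exist $P_1,\dots,P_k\in\mathcal Q_B$ such that $\mathbb E_{P_j}[\Psi_{\xi_j}]\ge0$ for all $j$ and*

$$\mathbb E\Big[\max_j\frac{dP_j}{dP_0}\Big]\le K .$$

*Proof* If $\mathbb E[\Psi_{\xi_j}]\ge0$, take $P_j=P_0$. Let $J$ be the set of the remaining indices, which we may assume nonempty.

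For $j\in J$, the differentiable function $x\mapsto\mathbb E[(1+x\Psi_{\xi_j})_+^p]$ has a negative derivative at $0$. It tends to infinity with $x$, because $P_0(\Psi_{\xi_j}>0)>0$. Let $1/\lambda_j>0$ be a minimizer, and put $w_j=(1+\Psi_{\xi_j}/\lambda_j)_+$. Stationarity gives

$$\mathbb E[w_j^{p-1}\Psi_{\xi_j}]=0,\qquad\text{hence}\qquad \mathbb E[w_j^{p-1}]=\mathbb E[w_j^p]=:\beta_j. \tag{8}$$

From $0<\sigma_B(\Psi_{\xi_j})\le\lambda_j(B\|w_j\|_p-1)$ we get $\beta_j>\beta$. Let $P_j$ have the density $w_j^{p-1}/\beta_j$. Its $\mathcal L_q$ norm is $\beta_j^{-1/p}<B$, and $\mathbb E_{P_j}[\Psi_{\xi_j}]=0$. Separating losses and gains in (8), we also obtain

$$\mathbb E\big[(\ell_{\xi_j}/\lambda_j)^p\big]\le\mathbb E\big[w_j^{p-1}\ell_{\xi_j}/\lambda_j\big]=\mathbb E\big[w_j^{p-1}g_{\xi_j}/\lambda_j\big]\le\mathbb E\big[(g_{\xi_j}/\lambda_j)\mathbb 1_{\{g_{\xi_j}<\lambda_j\}}\big]. \tag{9}$$

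Say that $j\in J$ has *scale* $n\in\mathbb Z$ if $2^{n-1}<\lambda_j\le2^n$. Let $\mathcal N$ be the finite set of scales that occur, and let $\tau_n$ be the largest $\xi_j$ of scale $n$. Call $r\in\mathcal N$ a *root* if $\tau_n\le\tau_r-2^r$ for all $n\in\mathcal N$ with $n<r$. The smallest scale is a root, and the intervals $(\tau_r-2^r,\tau_r)$ of distinct roots are disjoint. Define

$$M=\max_{r\text{ root}}2^{-r}\ell_{\tau_r}.$$

By (9),

$$\mathbb E[M^p]\le2\,\mathbb E\Big[\sum_{r\text{ root}}2^{-r}g_{\tau_r}\mathbb 1_{\{g_{\tau_r}<2^r\}}\Big].$$

Fix a scenario. In a nonzero term of the sum, $g_{\tau_r}$ equals either $X-Y$ or $\tau_r-Y$. Terms of the first kind are distinct members of a geometric sequence with ratio $1/2$ and are smaller than $1$, so they add up to at most $2$. A term of the second kind requires $Y\in(\tau_r-2^r,\tau_r)$. There is at most one such term, and it is smaller than $1$. Hence $\mathbb E[M^p]\le6$.

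If $n\in\mathcal N$ is not a root, then $\tau_n<\tau_{n'}+2^n$ for some smaller $n'\in\mathcal N$. By iteration, every $n\in\mathcal N$ has a root $r\le n$ with $\tau_n\le\tau_r+2^{n+1}$. The loss is nondecreasing and 1-Lipschitz in the threshold, so for $j$ of scale $n$,

$$w_j\le1+2^{1-n}\ell_{\xi_j}\le1+2^{1-n}\big(\ell_{\tau_r}+2^{n+1}\big)\le5+2M .$$

All the densities, including that of $P_0$, are thus bounded by $B^p(5+2M)^{p-1}$. The expectation of this function is at most $B^p\|5+2M\|_p^{p-1}\le K$. □

We combine Lemma 3 with a fixed point argument that adapts the thresholds to the decision. The argument is in the spirit of the topological method for piercing unions of intervals [7,14]. It uses the Kakutani–Fan–Glicksberg theorem [5]: a multifunction from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point, if its graph is closed and its values are nonempty and convex.

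**Theorem 3** *Let $p>1$, $k>K$ and $R>Bk/(k-K)$. Under the assumptions of Sect. 3, $d_k(R)\ge v(\mathcal Q_B)$. Consequently,*

$$R_k^{\rm m}\le \frac{k}{k-K}\,B .$$

*Proof* Fix $c<v(\mathcal Q_B)$ and equip $C=\{z\in Z_0:f(z)\le c\}$ with the weak topology. By Lemma 2, it suffices to find $\eta=(\eta_1,\dots,\eta_k)\in\mathbb R^k$ for which the convex set

$$C(\eta)=\big\{z\in C:\ \sigma_R(\Psi_{\eta_j}(G(z)))\le0,\ j=1,\dots,k\big\}$$

is empty. Suppose that all these sets are nonempty. The multifunction $C(\cdot)$ has a closed graph, because the constraint functions are weakly lower semicontinuous in $z$ and 1-Lipschitz in the threshold.

No point of $C$ is feasible for (7) with $\mathcal Q=\mathcal Q_B$. Thus the open sets

$$O_\xi=\{z\in C:\sigma_B(\Psi_\xi(G(z)))>0\},\qquad\xi\in\mathbb R,$$

cover the compact Hausdorff space $C$. Take a finite subcover, indexed by $\Xi\subset\mathbb R$, and a subordinate continuous partition of unity $(h_\xi)_{\xi\in\Xi}$. Let $\mu_z=\sum_{\xi\in\Xi} h_\xi(z)\delta_\xi$ and $T=\operatorname{conv}\Xi$. The quantile sets

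$$T_j(z)=\Big\{t\in T:\ \mu_z((-\infty,t))\le\frac j{k+1}\le\mu_z((-\infty,t])\Big\}$$

are nonempty intervals. Their graphs are closed, since the left expression is lower semicontinuous in $(z,t)$ and the right one is upper semicontinuous. The multifunction $(z,\eta)\mapsto C(\eta)\times\prod_jT_j(z)$ therefore has a fixed point $(z,\eta)\in C\times T^k$.

Put $X=G(z)$ and $\eta_0=-\infty$. We have $\sigma_R(\Psi_{\eta_j})\le0$ for all $j$, whereas $\sigma_R(\Psi_\xi)\ge\sigma_B(\Psi_\xi)>0$ at every atom $\xi$ of $\mu_z$. Hence no $\eta_j$ is an atom, and $\mu_z((-\infty,\eta_j))=j/(k+1)$. It follows that there are atoms $\xi_j$ with

$$\eta_0<\xi_1<\eta_1<\dots<\xi_k<\eta_k .$$

Take the measures $P_j$ of Lemma 3, and choose $P_j'\in\mathcal Q_B$ with $\mathbb E_{P_j'}[\Psi_{\xi_j}]>0$. Applying Corollary 1 to $(1-\varepsilon)P_j+\varepsilon P_j'$ and letting $\varepsilon\downarrow0$, we get $P_j(\eta_{j-1}<Y<\eta_j)\ge1-B/R$. These $k$ events are disjoint, so

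$$k\Big(1-\frac BR\Big)\le\sum_{j=1}^kP_j(\eta_{j-1}<Y<\eta_j)\le\mathbb E\Big[\max_j\frac{dP_j}{dP_0}\Big]\le K .$$

This contradicts the choice of $R$. □

## 5 Optimal enlargement: finitely many utility functions

The thresholds in Theorem 3 depend on the optimization problem. We now show that this dependence is essential. If the utility functions depend on the benchmark only, the rate in Theorem 1 cannot be improved, whatever their shape.

**Theorem 4** *For $p>1$ and all $k\ge1$,*

$$R_k^{\rm u}\ge B\big(1+c\,k^{-1/p}\big),\qquad c=\frac{\min\{1/3,\ B^p-1\}}{p\,4^{p+4}} .$$

*Proof* We construct a benchmark and $N$ outcomes, each of which can violate dominance only on its own short interval of thresholds. Any $k$ utility functions give little weight to one of these intervals.

*The benchmark.* Let $N=\lceil2^{p+2}k\rceil$, and let $s>2$ solve $s^{p-1}(s-1)=N$. Put

$$\delta=\min\{\beta/3,\,1-\beta\},\qquad \varepsilon=\frac{2^{-p}\delta}{N},\qquad\gamma=\frac{\varepsilon s^{p-1}}8=\frac{2^{-p-3}\delta}{s-1},\qquad h_i=\frac{4^{-i}}s .$$

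The space $\Omega$ consists of the atoms $A_0,A_1,A_2,\Gamma,S_1,\dots,S_N$, with

$$P_0(S_i)=\varepsilon,\quad P_0(\Gamma)=\gamma,\quad P_0(A_1)=\delta-\gamma,\quad P_0(A_2)=\beta-2^{1-p}\delta-8\gamma-(N-1)\varepsilon .$$

Each of the three terms subtracted from $\beta$ is at most $\delta$, so all these masses are nonnegative. Their total is at most $\beta+\delta\le1$, because $\varepsilon\le8\gamma$. The remaining mass goes to $A_0$. Let $Y=-2$ on $A_0\cup A_1\cup A_2$, $Y=0$ on $\Gamma$, and $Y=h_i/2$ on $S_i$.

*The outcomes.* For $i=1,\dots,N$ define

$$X_i=Y+h_i\Big(\mathbb 1_{A_0\cup\Gamma}+\tfrac12\mathbb 1_{A_1}-(s-1)\mathbb 1_{S_i}\Big).$$

Fix $i$. We have $X_i\ge Y$ outside $S_i$ and $X_i>-1$ on $S_i$, so $\Psi_\eta(X_i)\le0$ for $\eta<-1$. For $\eta\in[-1,\infty]$, put $x=\eta/h_i$ and $w_\eta=1+\Psi_\eta(X_i)/h_i$. Then

$$w_\eta=\begin{cases}0&\text{on }A_0,\\ 1/2&\text{on }A_1,\\ 1-\min(x_+,1)&\text{on }\Gamma,\\ \max\{1,\ s-(\tfrac12-x)_+\}&\text{on }S_i,\\ 1&\text{elsewhere.}\end{cases}$$

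At $\xi=h_i/2$, the choice of the masses gives

$$\mathbb E[w_\xi^{p-1}]=\beta,\qquad \mathbb E[w_\xi^p]-\mathbb E[w_\xi^{p-1}]=\varepsilon N-2^{-p}\delta=0 .$$

The measure $\bar P$ with density $w_\xi^{p-1}/\beta$ therefore satisfies

$$\bar P\in\mathcal Q_B,\qquad \mathbb E_{\bar P}[\Psi_\xi(X_i)]=0,\qquad\bar P(S_i)>0. \tag{10}$$

We compare $F(\eta)=\mathbb E[w_\eta^p]$ with $F(\xi)=\beta$. Only the contributions of $\Gamma$ and $S_i$ change, and the latter is maximal at $\xi$. Hence $F(\eta)\le\beta+\gamma$ on $[-1,\infty]$. For $x\ge1$ we have $F(\eta)=\beta-2^{-p}\gamma$. For $x\le1/4$,

$$F(\eta)\le\beta+\gamma-\varepsilon\big(s^p-(s-\tfrac14)^p\big)\le\beta+\gamma-\tfrac14\varepsilon s^{p-1}=\beta-\gamma .$$

With the pairwise disjoint intervals $J_i=(h_i/4,h_i)$, these estimates yield

$$F(\eta)\le\beta-2^{-p}\gamma+2\gamma\mathbb 1_{J_i}(\eta),\qquad\eta\in[-1,\infty]. \tag{11}$$

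*The utility functions.* Let $u_1,\dots,u_k\in\mathcal U$ be arbitrary, with measures $\nu_j$ as in (5). Let $c_j=\nu_j([-1,\infty])$. If $c_j>0$, let $\mu_j$ be the restriction of $\nu_j/c_j$ to $[-1,\infty]$. Since $\sum_i\sum_j\mu_j(J_i)\le k$, some $i$ satisfies $\mu_j(J_i)\le k/N\le2^{-p-2}$ for all these $j$. For this $i$, Jensen's inequality and (11) give

$$\Big\|\int w_\eta\,\mu_j(d\eta)\Big\|_p^p\le\int F\,d\mu_j\le\beta':=\beta-2^{-p-1}\gamma .$$

By (5), $u_j(Y)-u_j(X_i)\le c_jh_i\big(\int w_\eta\,\mu_j(d\eta)-1\big)$. If $R<(\beta')^{-1/p}$, then (4) implies

$$\sigma_R\big(u_j(Y)-u_j(X_i)\big)\le c_jh_i\big(R(\beta')^{1/p}-1\big)<0\qquad\text{whenever }c_j>0 .$$

Let $X=X_i-\theta\mathbb 1_{S_i}$, with $\theta>0$ so small that these strict inequalities persist and $X>-1$ on $S_i$. If $c_j=0$, then $u_j$ is constant on $[-1,\infty)$, so $u_j(X)\ge u_j(Y)$ everywhere. Thus $X$ satisfies (6). On the other hand, (10) gives $\mathbb E_{\bar P}[\Psi_\xi(X)]=\theta\bar P(S_i)>0$, so $X$ does not dominate $Y$ over $\mathcal Q_B$.

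We conclude that

$$R_k^{\rm u}\ge(\beta')^{-1/p}\ge B\Big(1+\frac{2^{-p-1}\gamma}{p\beta}\Big).$$

Finally, $s-1\le N^{1/p}\le16k^{1/p}$, so $\gamma\ge2^{-p-7}\delta k^{-1/p}$. Since $\delta/\beta=\min\{1/3,B^p-1\}$, the assertion follows. □

Theorems 2 and 3 give the first relation in (3), and Theorems 1 and 4 give the second.

**Corollary 5** *Fix $p\in[1,\infty)$ and $B>1$, and let $\varepsilon\downarrow0$. The least $k$ with $R_k^{\rm m}\le(1+\varepsilon)B$ is $\Theta(\varepsilon^{-1})$, and the least $k$ with $R_k^{\rm u}\le(1+\varepsilon)B$ is $\Theta(\varepsilon^{-p})$.*

These are worst-case statements, and the examples depend on $k$. For $p>1$ we have determined the orders of the two enlargements but not their exact values.
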